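\documentclass{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[parfill]{parskip}
\usepackage{mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\BH}{\mathcal{B}(\mathcal{H})}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mG}{\mathfrak{G}}
\newcommand{\md}{\mathfrak{d}}
\newcommand{\bD}{\boldsymbol{\Delta}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A short proof of the guarantees for\\ energy-entropy Hamiltonian learning}
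\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Artymowicz, Fawzi, Fawzi and Scalet gave a semidefinite program that turns noisy expectation values of a Gibbs state into certified intervals for the coefficients of its Hamiltonian. They proved that for commuting Hamiltonians the intervals shrink linearly with the noise, at a constant level of their hierarchy. We give a short proof of this theorem, for the same algorithm and with the same error threshold. The main step is an eigenvector argument on a local algebra. It shows that, with exact data, a candidate violating the energy-entropy constraint by at most $\mu$ has every coefficient within $\mu/2$ of the truth, at any temperature and system size. The only outside result used is Jensen's inequality for the matrix logarithm.
\end{abstract}

\section{Introduction}
In Hamiltonian learning at thermal equilibrium, one is told the terms $E_\alpha$ of a Hamiltonian
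\begin{equation}\label{eq:h}
    h=\sum_{\alpha=1}^m\lambda_\alpha E_\alpha
\end{equation}
and a bound $\beta\ge\|\lambda\|_\infty$, and must recover $\lambda\in\R^m$ from expectation values in the state
\[
    \rho=\frac{e^{-h}}{\Tr[e^{-h}]}.
\]
Measured values are noisy, so an estimate should come with error bars. Artymowicz, Fawzi, Fawzi and Scalet~\cite{AFFS} obtain rigorous ones from the \emph{energy-entropy balance} (EEB) inequalities. Their Algorithm~A minimizes and maximizes a linear functional $v\cdot\lambda'$ over all candidates $\lambda'$ that nearly satisfy a matrix form of these inequalities. A level $\ell$ fixes the size of the observables used.

\paragraph{Overview of the proof and results}
We give a new proof of the main theorem of \cite{AFFS}.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
Let the $E_\alpha$ be Pauli operators on at most $k$ qubits, each overlapping at most $\md$ others. Run Algorithm~A at level $\ell$, with $\|v\|_1=1$, on expectation values of accuracy $\eps_0$.
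\begin{enumerate}[i)]
    \item The output interval contains $v\cdot\lambda$.
    \item If $h$ is commuting and $\ell=\max(3,1+(1+\md)^2)$, there is a threshold $\sigma=m^{-6}e^{-\mO(1+\beta)}$ such that the interval has length at most $\eps_0/\sigma$ whenever $\eps_0\le\sigma$.\footnote{In \cite{AFFS} the exponent is written $\mO(\beta)$. The additive constant is included in that notation, as the proof of Theorem~4 there makes explicit.}
\end{enumerate}
\end{theorem}

Most of the work is in part (ii). The original proof forms the modular conjugation of $\rho$ and a second conjugation on the span of the measured operators. It argues that a feasible candidate $h'$ nearly commutes with $h$, then that it nearly commutes with $\rho^{1/2}$, and then that $[h',\cdot\,]$ is nearly odd under both conjugations. The coefficients are read off from witnesses built with inverses of local marginals.

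Our proof has none of these steps. Put $g=h'-h$, and delete from $h$ the terms near $E_\alpha$. The Gibbs state $\tau$ of the remaining terms is a trace on a local algebra $\mA$, and $h$ satisfies the matrix EEB inequality with equality on $\mA$. With exact data, the constraint on $h'$ with slack $\mu$ therefore gives
\[
    \re\Tr(\rho\,a^*[g,a])\ge-\mu\Tr(\rho\,a^*a),\qquad a\in\mA.
\]
Evaluating this on one eigenvector shows that it stays true with $\tau$ in place of $\rho$. For the raising and lowering operators of $E_\alpha$, the inequality for $\tau$ reads $|\lambda'_\alpha-\lambda_\alpha|\le\mu/2$.

The two supporting estimates are also short. Noise is handled by one integral formula, with no perturbation theory for matrix square roots. The lower bound on the correlation matrix, which \cite{AFFS} takes from \cite{BLMT}, is proved directly from the same states $\tau$. The argument gives somewhat more than Theorem~\ref{thm:informal}: the factor $e^{\mO(\beta)}$ multiplying the slack in \cite[Theorem~5]{AFFS} becomes an absolute constant, a lower level suffices, and convergence needs only the first of the algorithm's two constraints.

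\paragraph{Related work}
The scalar EEB inequalities go back to Araki and Sewell~\cite{AS}. The matrix inequality is due to Fawzi, Fawzi and Scalet~\cite{FFS}, and Artymowicz~\cite{Art} applied it to learning. Its derivation from Jensen's inequality is known from these works, and we repeat it to obtain the equality case. The algorithm and the theorem belong to \cite{AFFS}, whose proof is the only earlier one we know. From that proof we keep the reduction to exact data by continuity, including the way the size of $\lambda'$ is absorbed. We also keep the observation that commutativity confines the modular evolution of a local operator to the measured span \cite[Lemma~13]{AFFS}.

Splitting a commuting Hamiltonian into near and far terms underlies the learning algorithm of Anshu, Arunachalam, Kuwahara and Soleimanifar~\cite{AAKSnote}. Cancelling the near terms with an exponential weight is the idea of classical interaction screening~\cite{VMLC}. Our eigenvector argument was suggested by Takesaki's theorem on subalgebras invariant under modular evolution~\cite{Tak}, although it does not use that theorem. Lower bounds on thermal variances, such as the one behind our Theorem~\ref{thm:conditioning}, are known for commuting models~\cite{RS} and for noncommuting ones~\cite{AAKS,BLMT,JW}. The last of these also bounds a Gram matrix by its row sums. Other algorithms learn noncommuting Hamiltonians efficiently at any fixed temperature~\cite{BLMT,CAN,Ber}, but their analyses do not concern the EEB program.

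\section{Framework and main results}\label{sec:framework}
Let $\BH$ be the algebra of operators on a finite-dimensional Hilbert space $\mathcal H$, with normalized trace $\tr$. Let $h$ be as in \eqref{eq:h}, with selfadjoint $E_\alpha$ of norm one, and put $\omega(a):=\Tr[\rho a]$. We write $a^*$ for the adjoint in $\BH$. For a matrix $A$ we write $\re A=(A+A^\dagger)/2$ and $\im A=(A-A^\dagger)/2i$.

\subsection{The exact constraint}
Fix linearly independent selfadjoint operators $P_1,\dots,P_r$ of norm one, with complex span $\mP$. The data are the $r\times r$ matrices
\[
    C_{ij}:=\omega(P_iP_j),\qquad (B_\alpha)_{ij}:=\omega(P_i[E_\alpha,P_j]).
\]
For $a=\sum_ic_iP_i$ they satisfy
\begin{equation}\label{eq:forms}
    c^\dagger Cc=\omega(a^*a),\qquad c^\dagger B_\alpha c=\omega(a^*[E_\alpha,a]).
\end{equation}
In particular $C\succ0$. The constraints of \cite{AFFS} are stated using $\bD:=C^{-1/2}C^TC^{-1/2}$ and $\bH_\alpha:=C^{-1/2}B_\alpha C^{-1/2}$. We undo this normalization and work, as in \cite{FFS}, with $L:=C^{1/2}\log(\bD)C^{1/2}$ and
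\begin{equation}\label{eq:M}
    M(\lambda'):=L+\sum_\alpha\lambda'_\alpha B_\alpha
    =C^{1/2}\Big(\log\bD+\sum_\alpha\lambda'_\alpha\bH_\alpha\Big)C^{1/2}.
\end{equation}

\begin{theorem}[Matrix EEB inequality, with equality case]\label{thm:eeb}
We have $M(\lambda)\succeq0$. Moreover $M(\lambda)c=0$ whenever $\sum_ic_iP_i$ lies in a subspace of $\mP$ that is invariant under $a\mapsto\rho a\rho^{-1}$.
\end{theorem}

\subsection{The noisy constraint}
The algorithm receives estimates $\tilde C$ and $\tilde B_\alpha$ with
\[
    |\tilde C_{ij}-C_{ij}|\le\eps_0,\qquad |(\tilde B_\alpha)_{ij}-(B_\alpha)_{ij}|\le2\eps_0.
\]
This covers both an error $\eps_0$ and an error $\eps_0\|O\|$ in each measured observable $O$. We take $\tilde C$ to be hermitian with entries of modulus at most one. This is no restriction, since symmetrizing and projecting entries onto the unit disc preserve the error bound.

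If $\tilde C\succ0$, define $\tilde L$ and $\tilde M$ from the estimates by the formulas above, and set
\[
    K:=2r\|\tilde C^{-1}\|,\qquad
    \mu_1:=(2K^3+3m\beta K^2)\eps_0,\qquad
    \mu_2:=3m\beta K^2\eps_0.
\]
We call $\lambda'\in\R^m$ \emph{feasible} if
\begin{equation}\label{eq:feasible}
    \re\tilde M(\lambda')\succeq-\mu_1\tilde C
    \qquad\text{and}\qquad
    \pm\im\tilde M(\lambda')\preceq\mu_2\tilde C.
\end{equation}
By \eqref{eq:M}, these are the two constraints of \cite{AFFS} multiplied on both sides by $\tilde C^{1/2}$, so the feasible set is the same.

\begin{theorem}[Feasibility of the true coefficients]\label{thm:feasible}
If $\tilde C\succ0$ and $K\eps_0\le1$, then $\lambda$ is feasible.
\end{theorem}

\subsection{Local commuting Hamiltonians}\label{sec:local}
In the \emph{local setting}, $\mathcal H$ is a system of qubits and the $E_\alpha$ are distinct nonidentity Pauli strings, each acting on at most $k$ qubits. The dual interaction graph $\mG$ joins two indices when the corresponding supports meet, and its degree is at most $\md$.

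\begin{definition}
$\mP_{k,\ell}$ is the set of Pauli strings, including the identity, that are supported in $\bigcup_{\alpha\in S}\supp E_\alpha$ for some connected set $S$ of at most $\ell$ vertices of $\mG$. The algorithm runs at \emph{level} $\ell$ if $\{P_1,\dots,P_r\}=\mP_{k,\ell}$.
\end{definition}

\begin{definition}\label{def:commuting}
The Hamiltonian is \emph{commuting}, with constant $\mC$, if $h=\sum_{\alpha=1}^mf_\alpha$ for pairwise commuting selfadjoint operators with $\supp f_\alpha\subset\supp E_\alpha$ and $\|f_\alpha\|\le\mC\beta$.
\end{definition}

The $E_\alpha$ need not commute, and the algorithm is not told the $f_\alpha$. Constants in $\mO(\cdot)$ depend only on $k,\md,\ell,\mC$.

A qubit lies in at most $\md+1$ of the supports $\supp E_\alpha$. A vertex lies in $\mO(1)$ of the sets $S$, and each $S$ contributes at most $4^{k\ell}$ strings. Hence
\begin{equation}\label{eq:count}
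    \text{each qubit is acted on by $\mO(1)$ members of $\mP_{k,\ell}$,}\qquad m\le r=\mO(m).
\end{equation}

The next two theorems concern exact data in the local setting.

\begin{theorem}[A priori bound on $C$]\label{thm:conditioning}
If $h$ is commuting, then at level $\ell$ we have $C\succeq1/(\kappa r)$ for some $1\le\kappa\le e^{\mO(1+\beta)}$.
\end{theorem}

\begin{theorem}[Convergence for exact data]\label{thm:exact}
Let $h$ be commuting and let the level be $\ell\ge1+\md^2$. If $\mu\ge0$ and $\re M(\lambda')\succeq-\mu C$, then
\[
    \|\lambda'-\lambda\|_\infty\le\mu/2.
\]
\end{theorem}

The constant $1/2$ is optimal. For one qubit with $E_1=Z$ and $h=0$, we have $C=1$ and $L=0$, and $B_1$ has eigenvalues $0,0,\pm2$. The hypothesis is then equivalent to $|\lambda'_1|\le\mu/2$.

\subsection{The algorithm}
\begin{mdframed}
\begin{center}\textbf{Algorithm A of \cite{AFFS}}\end{center}
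If $\tilde C\succ0$ and $K\eps_0\le1$, output the infimum $a_v$ and the supremum $b_v$ of $v\cdot\lambda'$ subject to \eqref{eq:feasible}. In all other cases output $a_v=-\infty$ and $b_v=+\infty$.
\end{mdframed}

The following statement contains \cite[Theorem~6]{AFFS}.

\begin{theorem}[Guarantees for Algorithm A]\label{thm:main}
Let $\|\lambda\|_\infty\le\beta$ and $\|v\|_1=1$.
\begin{enumerate}[i)]
    \item The program is feasible whenever it is run, and $a_v\le v\cdot\lambda\le b_v$.
    \item In the local setting, let $h$ be commuting and fix a level $\ell\ge1+\md^2$, for instance $\ell=\max(3,1+(1+\md)^2)$. There is a threshold
    \[
        \sigma=m^{-6}e^{-\mO(1+\beta)}
    \]
    such that $b_v-a_v\le8\mu_1\le\eps_0/\sigma$ whenever $\eps_0\le\sigma$.
\end{enumerate}
\end{theorem}

\section{Feasibility proofs}\label{sec:feasibility}
This section proves Theorems~\ref{thm:eeb}, \ref{thm:feasible} and~\ref{thm:conditioning}. We give $\BH$ the inner product $\ip ab:=\omega(a^*b)$.

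\paragraph{Proof of Theorem~\ref{thm:eeb}}
We use Jensen's inequality for the operator concave function $\log$ \cite{Dav}: if $A\succ0$ and $V$ is an isometry, then $\log(V^\dagger AV)\succeq V^\dagger\log(A)V$.

Let $\Delta(a):=\rho a\rho^{-1}$. Since $\ip a{\Delta b}=\omega(ba^*)$, the map $\Delta$ is positive definite. Checking on matrix units in an eigenbasis of $h$ gives $(\log\Delta)(a)=-[h,a]$. The map $Tc:=\sum_ic_iP_i$ therefore satisfies
\[
    T^\dagger T=C,\qquad T^\dagger\Delta T=C^T,\qquad T^\dagger\log(\Delta)T=-\sum_\alpha\lambda_\alpha B_\alpha.
\]
So $V:=TC^{-1/2}$ is an isometry, and
\[
    C^{-1/2}M(\lambda)C^{-1/2}=\log(V^\dagger\Delta V)-V^\dagger\log(\Delta)V\succeq0.
\]
If $Tc$ is an eigenvector of $\Delta$ with eigenvalue $t$, both terms of this difference multiply $C^{1/2}c$ by $\log t$, so $M(\lambda)c=0$. Every $\Delta$-invariant subspace is spanned by eigenvectors. \qed

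\paragraph{Continuity of the constraint}
Noise is controlled by the following estimate.

\begin{prop}\label{prop:continuity}
Suppose $\tilde C\succ0$ and $K\eps_0\le1$. Then $\tilde C\preceq2C$, and for every $\lambda'\in\R^m$,
\begin{align}
    \pm\re\big(M(\lambda')-\tilde M(\lambda')\big)&\preceq(2K^3+K\|\lambda'\|_1)\,\eps_0\,\tilde C,\label{eq:cont-re}\\
    \pm\im\big(M(\lambda')-\tilde M(\lambda')\big)&\preceq K\|\lambda'\|_1\,\eps_0\,\tilde C.\label{eq:cont-im}
\end{align}
\end{prop}
\begin{proof}
The entrywise bounds give $\|C\|,\|\tilde C\|\le r$, $\|C-\tilde C\|\le r\eps_0$ and $\|B_\alpha-\tilde B_\alpha\|\le2r\eps_0$. In particular $K\ge2$. Since $\tilde C\succeq2r/K$, every hermitian matrix $A$ satisfies
\begin{equation}\label{eq:norm-to-order}
    \pm A\preceq\frac{K\|A\|}{2r}\,\tilde C.
\end{equation}
Taking $A=C-\tilde C$ gives $C\succeq\tilde C/2\succeq r/K$.

Apply $\log t=\int_0^1(1-s+st)^{-1}(t-1)\,ds$ to $\bD$. The square roots in $L$ cancel, leaving
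\[
    L=\int_0^1C\cdot\big((1-s)C+sC^T\big)^{-1}\cdot(C^T-C)\,ds,
\]
and likewise for $\tilde L$. The matrices $C$, $\tilde C$ and their transposes lie between $r/K$ and $r$. So in either integral the three factors have norms at most $r$, $K/r$ and $r$. Passing from $C$ to $\tilde C$ changes them by at most $r\eps_0$, $(K/r)^2r\eps_0$ and $2r\eps_0$. Changing one factor at a time,
\[
    \|L-\tilde L\|\le(K+K^2+2K)\,r\eps_0\le4K^2r\eps_0.
\]
As $L-\tilde L$ is hermitian, \eqref{eq:norm-to-order} gives \eqref{eq:cont-re} and \eqref{eq:cont-im}.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:feasible}}
Theorem~\ref{thm:eeb} gives $\re M(\lambda)\succeq0$ and $\im M(\lambda)=0$. Since $\|\lambda\|_1\le m\beta$, the right sides of \eqref{eq:cont-re} and \eqref{eq:cont-im} at $\lambda'=\lambda$ are at most $\mu_1\tilde C$ and $\mu_2\tilde C$. \qed

\paragraph{Deleting the terms near a region}
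From now on we work in the local setting with $h$ commuting. For a set $X$ of qubits, let $X^+$ be the union of $X$ and all the supports $\supp E_\gamma$ that meet $X$. Put
\[
    h_X:=\sum_{\gamma:\ \supp E_\gamma\cap X\ne\emptyset}f_\gamma,\qquad
    h^X:=h-h_X,\qquad
    \tau_X(b):=\frac{\tr(e^{-h^X}b)}{\tr(e^{-h^X})}.
\]
Then $h_X$ is supported in $X^+$, and $h^X$ acts trivially on $X$. The two commute, so
\begin{equation}\label{eq:tilt}
    \tau_X(b)=\frac{\omega(e^{h_X}b)}{\omega(e^{h_X})}\qquad\text{for all }b\in\BH.
\end{equation}

\begin{lemma}\label{lem:orth}
Let $P\ne1$ be a Pauli string supported in $X$. If $\supp b\subset X$, then $\tau_X(Pb)=\tr(Pb)$. If $\supp b$ is disjoint from $\supp P$, then $\tau_X(Pb)=\tr(Pb)=0$.
\end{lemma}
\begin{proof}
The normalized trace factorizes over disjoint supports. In the first case, split the factor $\tr(Pb)$ off $\tr(e^{-h^X}Pb)$. In the second, split off $\tr(P)=0$.
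\end{proof}

\paragraph{Proof of Theorem~\ref{thm:conditioning}}
We construct local vectors dual to the Pauli strings. For $P\in\mP_{k,\ell}\setminus\{1\}$, let $X_P$ be the union of the supports of all members of $\mP_{k,\ell}$ that overlap $P$, and put
\[
    w_P:=\frac{Pe^{h_{X_P}}}{\omega(e^{h_{X_P}})}.
\]
By \eqref{eq:count}, $|X_P^+|=\mO(1)$ and $\|h_{X_P}\|=\mO(\beta)$. The operator $w_P$ is supported in $X_P^+$, and $\|w_P\|\le e^{2\|h_{X_P}\|}=e^{\mO(\beta)}$. By \eqref{eq:tilt} we have $\ip{w_P}b=\tau_{X_P}(Pb)$, so Lemma~\ref{lem:orth} has two consequences.

First, $\ip{w_P}Q=\tr(PQ)=\delta_{PQ}$ for all $Q\in\mP_{k,\ell}$. Second, the Gram matrix $\Gamma_{PQ}:=\ip{w_P}{w_Q}$ vanishes unless $\supp P$ meets $X_Q^+$. Each column of $\Gamma$ thus has $\mO(1)$ nonzero entries, each of modulus at most $e^{\mO(\beta)}$. Since $\Gamma$ is hermitian, $\|\Gamma\|\le e^{\mO(1+\beta)}$.

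Now let $a=\sum_Pc_PP$ satisfy $c^\dagger Cc=\ip aa=1$. Then
\[
    \sum_{P\ne1}|c_P|^2=\sum_{P\ne1}|\ip{w_P}a|^2\le\|\Gamma\|.
\]
The coefficient of the identity is $\omega(a)-\sum_{P\ne1}c_P\,\omega(P)$. This sum has $r$ terms and $|\omega(a)|\le1$, so by Cauchy--Schwarz its squared modulus is at most $r(1+\|\Gamma\|)$. Hence $\|c\|^2\le\kappa r$ with $\kappa:=1+2\|\Gamma\|$. \qed

\section{Convergence proofs}\label{sec:convergence}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{sec:exact}
Let $g:=\sum_\gamma(\lambda'_\gamma-\lambda_\gamma)E_\gamma$. Fix $\alpha$, and put $X:=(\supp E_\alpha)^+$ and $\tau:=\tau_X$. Each $E_\gamma$ is either supported in $X$ or disjoint from $E_\alpha$, so Lemma~\ref{lem:orth} gives
\begin{equation}\label{eq:coefficient}
    \tau(E_\alpha g)=\lambda'_\alpha-\lambda_\alpha.
\end{equation}
Consider the $*$-algebra
\begin{equation}\label{eq:algebra}
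    \mA:=\{a\in\BH:\ \supp a\subset X^+,\ [a,h^X]=0\}.
\end{equation}
It contains $e^{\pm h_X}$ and every operator supported in $X$, and
\begin{equation}\label{eq:trace}
    \tau(ab)=\tau(ba)\qquad\text{for all }a\in\mA,\ b\in\BH.
\end{equation}
The set $X^+$ is the union of the supports indexed by the ball of radius two about $\alpha$ in $\mG$. This ball is connected and has at most $1+\md^2$ vertices, so $\mA\subset\mP$.

\emph{Step 1: restrict the constraint to $\mA$.}
For $a\in\mA$ we have $\rho a\rho^{-1}=e^{-h_X}ae^{h_X}\in\mA$. Writing $a=\sum_ic_iP_i$, Theorem~\ref{thm:eeb} gives $M(\lambda)c=0$, and then \eqref{eq:forms} gives $c^\dagger M(\lambda')c=\omega(a^*[g,a])$. The hypothesis therefore implies
\begin{equation}\label{eq:omega-bound}
    \re\omega(a^*[g,a])\ge-\mu\,\omega(a^*a)\qquad\text{for all }a\in\mA.
\end{equation}

\emph{Step 2: replace $\omega$ by $\tau$.}
Give $\mA$ the inner product $\tau(b^*a)$. By \eqref{eq:trace},
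\[
    q(b,a):=\tau(b^*[g,a])=\tau([a,b^*]g)
\]
is a hermitian form on $\mA$, since its complex conjugate is $\tau(g[b,a^*])=q(a,b)$. Let $\theta$ be its least eigenvalue and $a_0\ne0$ a corresponding eigenvector, so that
\[
    \tau(b^*[g,a_0])=\theta\,\tau(b^*a_0)\qquad\text{for all }b\in\mA.
\]
Because $\mA$ is an algebra, we may take $b^*=e^{-h_X}a_0^*$. By \eqref{eq:tilt}, the equation becomes
\[
    \omega(a_0^*[g,a_0])=\theta\,\omega(a_0^*a_0).
\]
Since $\omega(a_0^*a_0)>0$, \eqref{eq:omega-bound} forces $\theta\ge-\mu$. That is,
\begin{equation}\label{eq:tau-bound}
    \tau([a,a^*]g)\ge-\mu\,\tau(a^*a)\qquad\text{for all }a\in\mA.
\end{equation}

\emph{Step 3: read off the coefficient.}
Let $U$ be a single-qubit Pauli operator that anticommutes with $E_\alpha$, and take $a=U(1\pm E_\alpha)/2\in\mA$. Then $a^*a=(1\pm E_\alpha)/2$ and $aa^*=(1\mp E_\alpha)/2$. So $\tau(a^*a)=1/2$ and $[a,a^*]=\mp E_\alpha$, and \eqref{eq:tau-bound} gives $|\tau(E_\alpha g)|\le\mu/2$. By \eqref{eq:coefficient} this is the claim. \qed

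\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:main-proof}
Part (i) is immediate from Theorem~\ref{thm:feasible}, which did not assume commutativity. For part (ii), take $\kappa$ from Theorem~\ref{thm:conditioning} and set
\[
    K_0:=4\kappa r^2,\qquad 1/\sigma:=8(2K_0^3+3m\beta K_0^2).
\]
By \eqref{eq:count}, $1/\sigma=m^6e^{\mO(1+\beta)}$. Suppose $\eps_0\le\sigma$. Then $\tilde C\succeq1/(\kappa r)-r\eps_0\succeq1/(2\kappa r)$, so $K\le K_0$. It follows that $8\mu_1\le\eps_0/\sigma$ and, as $m\le K_0$, that $mK\eps_0\le1/2$. In particular the program is run and Proposition~\ref{prop:continuity} applies.

Let $\mu\ge0$, let $\lambda'$ satisfy $\re\tilde M(\lambda')\succeq-\mu\tilde C$, and put $\delta:=\|\lambda'-\lambda\|_\infty$. Since $\|\lambda'\|_1\le m\beta+m\delta$, Proposition~\ref{prop:continuity} gives
\[
    \re M(\lambda')\succeq-(\mu+\mu_1+mK\eps_0\delta)\,\tilde C\succeq-2(\mu+\mu_1+mK\eps_0\delta)\,C.
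\]
By Theorem~\ref{thm:exact}, $\delta\le\mu+\mu_1+mK\eps_0\delta\le\mu+\mu_1+\delta/2$. Hence
\begin{equation}\label{eq:final}
    \|\lambda'-\lambda\|_\infty\le2(\mu+\mu_1).
\end{equation}
With $\mu=\mu_1$, every feasible $\lambda'$ satisfies $|v\cdot\lambda'-v\cdot\lambda|\le4\mu_1$. Thus $b_v-a_v\le8\mu_1$. \qed

\subsection{Further consequences}
The proof of Theorem~\ref{thm:main} is complete. We record three by-products.

\paragraph{Other tolerances and Algorithm B}
Inequality \eqref{eq:final} holds for every $\mu\ge0$, so it implies \cite[Theorem~5]{AFFS}. Algorithm~B of that paper replaces $\mu_1$ and $\mu_2$ in \eqref{eq:feasible} by one variable $\mu$ and minimizes it. Under the hypotheses of Theorem~\ref{thm:feasible}, the minimum is at most $\mu_1$. Under those of Theorem~\ref{thm:main}(ii), \eqref{eq:final} puts every minimizer within $4\mu_1\le\eps_0/\sigma$ of $\lambda$. This recovers \cite[Theorem~7]{AFFS}. We have not reproved the bound on $K$ for noncommuting Hamiltonians \cite[Theorem~4]{AFFS}, which the guarantees for the two algorithms do not require.

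\paragraph{The threshold does not depend on $\mC$}
The constant $\mC$ entered only through $\|h_X\|$ in the proof of Theorem~\ref{thm:conditioning}. That proof works for any splitting of $h$ into two commuting selfadjoint parts, one supported in $X^+$ and one trivial on $X$. Given $X$, define $\mA$ by \eqref{eq:algebra}, and let $\Phi(b)$ be the Haar average of $ubu^*$ over the unitaries $u\in\mA$. Then $h-\Phi(h)=h_X-\Phi(h_X)$ lies in $\mA$ and $\Phi(h)$ commutes with $\mA$, so these two operators form such a splitting. Since $\Phi$ fixes every $E_\gamma$ supported outside $X^+$, we have $\|h-\Phi(h)\|\le2\beta(\md+1)|X^+|$. The norm condition in Definition~\ref{def:commuting} can therefore be dropped.

\paragraph{Level $1+\md$ suffices}
Run Section~\ref{sec:exact} with $X=\supp E_\alpha$. Then $\mA\subset\mP$ already for $\ell\ge1+\md$, and the three steps still give $|\tau(E_\alpha g)|\le\mu/2$. Only \eqref{eq:coefficient} changes. For $\gamma\ne\alpha$, the number $\tau(E_\alpha E_\gamma)$ has modulus at most one and vanishes unless $E_\gamma$ agrees with $E_\alpha$ on $X$. In that case $\gamma$ is a neighbour of $\alpha$ with strictly larger support. Let $\delta_j$ be the largest coefficient error among terms acting on at least $j$ qubits. Then $\delta_j\le\mu/2+\md\,\delta_{j+1}$ and $\delta_{k+1}=0$. So Theorem~\ref{thm:exact} holds at this level with bound $D\mu/2$, where $D=1+\md+\dots+\md^{k-1}$. Section~\ref{sec:main-proof} then gives $b_v-a_v\le8D\mu_1\le D\eps_0/\sigma$ whenever $\eps_0\le\sigma/D$.

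\end{document}
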